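# Structural Discovery from Dense Lag Dynamics with Optimal Sample Size Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contemporaneous graph of a structural vector autoregression (SVAR) is usually identified through assumptions on the shocks, or through zeros in the lag matrices that must first be located. This paper shows that a large system has another source of identification. We let the lag coefficients be independent random variables, possibly all nonzero, and let the shocks be Gaussian with an unknown covariance that need not be diagonal. If the coefficients are symmetric and non-Gaussian, every well-conditioned acyclic structure of bounded degree can be recovered exactly from one trajectory that is shorter than the number $p$ of variables. The algorithm runs in polynomial time and is invariant to the data scale. The necessary and sufficient length of the trajectory has order
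$$p^{1-1/k}(\log N)^{1/k},$$
where $k$ is the order of the first non-Gaussian cumulant of the coefficients and $N\ge2$ counts the variables that a prior partial ordering leaves tied. The same formula holds with $k=2$, even for Gaussian coefficients, when the shocks are uncorrelated and adjacent equations have different signal-to-noise ratios.

*Keywords:* Structural Vector Autoregression, Identifiability, Partial Ordering, Minimax Sample Size

## 1 Introduction

An SVAR separates the effects that time series have on one another within a period from those that act with a lag. The former are commonly encoded by a directed acyclic graph (DAG). In macroeconomics and genomics the number of series is large, the record is short, and the units of measurement are arbitrary. Domain knowledge may sort the variables into tiers, but it seldom orders them completely.

Lin, Lei and Michailidis (2023) develop an estimator for this setting. Their theory concerns convergence to a stationary point, and does not say when the true graph can be recovered. Their experiments raise a further question. With Gaussian shocks, they secure identification by letting the shock variances increase along the causal order. Standardizing the data does not preserve this condition, yet their method performs as well or better afterwards. What information about the order can standardized Gaussian time series contain, and how long must they be to reveal it?

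We find an answer in the way their lag matrices are generated, namely by independent draws. Each column $\phi$ of the reduced-form lag matrix satisfies $\phi=A\phi+b$, where $A$ is the contemporaneous matrix and $b$ is a column of structural lag coefficients. The columns thus form a large sample from a structural equation model with the same graph and with independent errors. No column can be estimated accurately from a short record. We show that their empirical cumulants can be, and that this suffices.

### 1.1 Related work

**Estimation of SVAR.** Apart from a priori restrictions, identification has been obtained from non-Gaussian shocks (Hyvärinen et al., 2010) and from changes in their variances (Rigobon, 2003). High-dimensional theory typically assumes sparse lag matrices (Basu and Michailidis, 2015; Krampe et al., 2023). Graphical methods use missing lagged edges to orient contemporaneous ones (Malinsky and Spirtes, 2018). Reale et al. (2026) analyze this last mechanism. They recover the equivalence class in fixed dimension under faithfulness, and bounded parent sets in growing dimension when a true ordering is supplied. If all lag coefficients are nonzero, lag exclusions orient nothing.

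**Estimation of DAGs.** Conditions on the error variances (Peters and Bühlmann, 2014; Park, 2020) depend on the data scale, as do several continuous optimization methods (Reisach et al., 2021). Scale-free guarantees are available for non-Gaussian errors (Shimizu et al., 2006; Wang and Drton, 2020). Shojaie and Chen (2024) use partial orderings under a faithfulness condition. Our algorithm borrows two devices from this literature: testing regression residuals by higher moments, and removing sinks through an inverse covariance matrix (Ghoshal and Honorio, 2018).

**Random coefficients.** The idea that independently generated coefficients carry causal information is not new. It underlies the trace method of Janzing et al. (2010). In genetics, the direction of causation between two traits has been inferred from differences in inheritance (Heath et al., 1993) and from mixed fourth moments of effect sizes (O'Connor and Price, 2018). These are the closest precedents for our cases $k=2$ and $k=4$. Their regressors are exogenous, whereas in an SVAR the random coefficients also generate the regressors. That functionals of a regression can be estimated from fewer observations than coefficients is also known (Kong and Valiant, 2018).

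**Contribution.** Theorem 1 gives exact, scale-invariant recovery of the whole graph with $n=o(p)$ observations. It requires no faithfulness, no lag sparsity and no non-Gaussianity of the shocks. For $k\ge4$ it also allows correlated shocks, and hence hidden contemporaneous confounding. Theorem 2 shows that its sample size is optimal up to a constant, for every partial ordering with $N\ge2$. To our knowledge, consistent recovery in this setting was not previously established.

Section 2 states the model. Section 3 presents the algorithm and its guarantee, and Section 4 proves the lower bound. The supporting lemmas are proved in the appendices.

## 2 Problem Statement

Let $X_t\in\mathbb R^p$, let $m=dp$, and stack the $d$ lags as $L_t=(X_{t-1}^\top,\dots,X_{t-d}^\top)^\top\in\mathbb R^m$. The model is
$$X_t=AX_t+BL_t+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,\Sigma_\epsilon),\tag{1}$$
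with shocks independent of $B$. An entry $A_{ij}\ne0$ represents the edge $j\to i$. Put $\Gamma=\mathrm I_p-A$. We observe $X_{1-d},\dots,X_n$, with each series multiplied by an arbitrary unknown positive constant.

The lag order $d$ and an integer $K\ge2$ are fixed as $p$ grows. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\max}$ for the largest absolute entry.

**(A1)** The graph of $A$ is acyclic, with in-degrees and out-degrees at most $K$. Nonzero entries of $A$ have modulus in $[1/K,K]$. Both $\|\Gamma^{-1}\|$ and the $\ell_1$ norms of the rows of $\Gamma^{-1}$ are at most $K$. The eigenvalues of $\Sigma_\epsilon$ lie in $[1/K,K]$.

**(A2)** $B_{il}=\alpha_i\beta_l\,\xi_{il}/\sqrt m$, with unknown scales $\alpha_i,\beta_l\in[1/K,K]$. The $\xi_{il}$ are independent, with mean zero, variance one and $\mathbb E\exp(\xi_{il}^2/K^2)\le2$.

The factor $m^{-1/2}$ keeps the total effect of the lags of the same order as the shocks.

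**Stability of the process.** Let $\Phi$ be the companion matrix of the reduced form, whose first block row is $\Gamma^{-1}B$.

**(A3)** The event $\mathcal E=\{\|\Phi^h\|\le Ke^{-h/K}\text{ for all }h\ge0\}$ has probability at least $1/K$. The matrix $B$ is drawn conditionally on $\mathcal E$, and given $B$ the process is stationary.

This corresponds to redrawing the coefficients until the system is stable. Probabilities refer to both $B$ and the shocks. The matrix $A$ is not random.

**Prior information and partial ordering.** We are given tiers $\mathcal V_1\prec\cdots\prec\mathcal V_Q$, and no edge points into an earlier tier. Let $N$ be the number of variables whose tier has at least two members. Thus $N=p$ without prior information and $N=0$ for a total ordering.

**Identifiability of model parameters.** One case must be excluded. Suppose that the $\xi_{il}$ are Gaussian, $\Sigma_\epsilon=\operatorname{diag}(\sigma_i^2)$ and $\alpha_i=\tau\sigma_i$. Put $\Sigma_u=\Gamma^{-1}\Sigma_\epsilon\Gamma^{-\top}$. Before conditioning on $\mathcal E$, the columns of $\Gamma^{-1}B$ are independent $\mathcal N(0,\tau^2\beta_l^2\Sigma_u/m)$. The law of the data then depends on $A$ only through $\Sigma_u$, so no sample size can orient an isolated edge within a tier. This is the familiar invariance of conjugate priors (cf. Geiger and Heckerman, 2002).

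We index departures from this case by an even integer $k$.

**(A4), $k=2$.** $\Sigma_\epsilon=\operatorname{diag}(\sigma_i^2)$, and $|\alpha_i/\sigma_i-\alpha_j/\sigma_j|\ge1/K$ for every edge $j\to i$ within a tier.

**(A4), $k\ge4$.** The cumulants of each $\xi_{il}$ of orders $3,\dots,k-1$ vanish. Those of order $k$ have modulus at least $1/K$, and have a common sign within each row.

Let $\mathcal M_k$ be the class of models that satisfy (A1)–(A4) and respect the given tiers.

A sub-Gaussian law is determined by its moments. Hence i.i.d. draws from *any* symmetric, sub-Gaussian, non-Gaussian law satisfy (A4) for some $k\ge4$ and some $K$. Lin et al. (2023) draw symmetric uniform coefficients and retain each with probability $0.05$ or $0.02$. These laws have $k=4$.

## 3 A Provably Consistent Estimation Procedure

### 3.1 The proposed algorithm

The algorithm takes $k$, $K$, the tiers and a threshold $\vartheta>0$. For a symmetric matrix $S$ and an even $q$, define the Gaussian moment form
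$$\mathrm W_q[S](x_1,\dots,x_q)=\sum_{\pi}\ \prod_{\{a,b\}\in\pi}x_a^\top Sx_b,$$
where $\pi$ ranges over the pairings of $\{1,\dots,q\}$.

**Algorithm 1.**

1. *Moments.* Cut the record into $2k+1$ consecutive intervals of length $n_0=\lfloor n/(2k+1)\rfloor$, and call the odd-numbered ones $T_0,\dots,T_k$. Divide each series by its root mean square over $T_0$. For $1\le a\le k$ and $q\in\{2,k\}$, set
$$F_a=\frac{\sqrt m}{n_0}\sum_{t\in T_a}L_tX_t^\top,\qquad \widehat M_q(x_1,\dots,x_q)=\frac1m\sum_{l=1}^m\prod_{a=1}^q(F_ax_a)_l.\tag{2}$$

2. *Neighborhoods.* If $k=2$, let $\widehat S=n_0^{-1}\sum_{t\in T_0}X_tX_t^\top$. If $k\ge4$, let $\widehat S$ be the symmetric part of $F_1^\top F_2/m$. Join $i$ and $j$ when $|\widehat S_{ij}|\ge\vartheta(\widehat S_{ii}\widehat S_{jj})^{1/2}$. Let $\mathcal N_j$ be the ball of radius $K$ around $j$ in this graph.

3. *Residuals.* For a set $V\ni j$, invert the principal submatrix of $\widehat S$ on $V\cap\mathcal N_j$. Let $r_{j,V}$ be column $j$ of the inverse, padded with zeros and scaled so that $r_{j,V}^\top\widehat Sr_{j,V}=1$.

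4. *Cumulants, if $k\ge4$.* Choose nodes $j_1,\dots,j_{k/2}$ with disjoint neighborhoods, always taking the smallest available index. With $r_a=r_{j_a,\{1,\dots,p\}}$, set
$$\widehat\gamma=\widehat M_k(r_1,r_1,\dots,r_{k/2},r_{k/2}),\qquad \widehat C=\widehat M_k-\widehat\gamma\,\mathrm W_k[\widehat S].$$

5. *Scores.* For $i\in V\cap\mathcal N_j$, write $x=r_{j,V}$, $x'=r_{i,V}$ and $x''=x'-(x^\top\widehat Sx')x$. The score of $j$ in $V$ is the maximum over such $i$ of
$$|\widehat M_2(x,x'')|\quad(k=2),\qquad\qquad |\widehat C(x,\dots,x,x',x'')|\quad(k\ge4).$$

6. *Elimination.* Start from $V=\{1,\dots,p\}$. Among the members of $V$ in the last remaining tier, select a node $j$ of smallest score. Declare $i\ne j$ a parent of $j$ if $|(r_{j,V})_i/(r_{j,V})_j|\ge\vartheta$. Remove $j$ from $V$ and repeat.

The algorithm may stop if a matrix to be inverted is not positive definite. By Step 1, its output does not depend on the units of the series.

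### 3.2 Recovery analysis

For $N\ge2$, define
$$n_*=p^{1-1/k}(\log N)^{1/k}.$$

**Theorem 1.** *Fix $d$, $k$, $K$ and $\varsigma\in(0,1)$. There are $\vartheta$, $C_0$ and $p_0$ with the following property. For every $p\ge p_0$, every partial ordering with $N\ge2$ and every model in $\mathcal M_k$, Algorithm 1 with $n=\lceil C_0n_*\rceil$ returns exactly the graph of $A$, in $O(np^2)$ operations, with probability at least $1-\varsigma$. If $N=0$ and $k=2$, the same holds with $n=\lceil C_0\log p\rceil$.*

A longer record can be cut to this length.

The proof has three probabilistic ingredients, all established in Appendix A. First, the regressors depend on $B$. Lemma 1 shows that their covariance can be decoupled from any $k$ rows of $B$. Second, Lemma 2 shows that the population version of (2) is a Gaussian moment form plus one term for each structural equation. The Gaussian form has an unknown multiplier, which Step 4 estimates from unrelated equations. Third, each entry of $F_a$ carries noise of order $\sqrt{p/n}$, which diverges. Lemma 3 shows that multiplying across separate time intervals and averaging over $l$ leaves an error of order $(p^{k-1}/n^k)^{1/2}$.

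Below, $c$ and $C$ denote positive constants that do not depend on $p$, $N$ or $C_0$, and $o(1)$ is uniform over the class. Put $\Sigma_\alpha=\Gamma^{-1}\operatorname{diag}(\alpha_i^2)\Gamma^{-\top}$.

**Proof of Theorem 1.** The neighborhoods and scores are unchanged if the current values $X_t$ are rescaled in $F_a$ and $\widehat S$. We therefore keep $L_t$ standardized and express $X_t$ in the units of (1).

Let $g$ and $\gamma_q$ be the scalars of Lemmas 1 and 2, which lie in $[c,C]$. Define
$$S=\Gamma^{-1}\Delta\Gamma^{-\top},\qquad \Delta=\operatorname{diag}(\Delta_i),\qquad \Delta_i=\begin{cases}\sigma_i^2+g\alpha_i^2,&k=2,\\ \gamma_2\alpha_i^2,&k\ge4.\end{cases}$$
The eigenvalues of $S$ lie in $[c,C]$. Assume for now that $N\ge2$. Lemmas 1–3 give $\eta:=\|\widehat S-S\|_{\max}=o(1)$ with probability $1-o(1)$. For $k\ge4$, this uses Lemma 3(b) with $q=2$, all pairs of indices, and $\omega=3\log p$.

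*Step 1: the neighborhoods.* Let $\mathcal G$ join the pairs whose correlation under $S$ has modulus at least $\vartheta/2$. This graph is deterministic, has degrees at most $C/\vartheta^2$, and contains the estimated graph.

Call a node together with its parents a family. For small $\vartheta$, every family is connected in the estimated graph. To see this, suppose that the family of $i$ splits into $U_1\ni i$ and $U_2\ne\emptyset$ with no edge between them. The vector $S\Gamma^\top e_i=\Gamma^{-1}\Delta e_i$ vanishes on $U_2$, because parents are not descendants. Hence $S_{U_2U_2}A_{i,U_2}^\top=O(\vartheta+\eta)$, which contradicts (A1).

Fix such a $\vartheta$. Then $\mathcal N_j$ has bounded size and contains every family that includes $j$.

*Step 2: the residuals.* Let $V$ be ancestral, that is, closed under taking parents. Then $(S_{VV})^{-1}=\Gamma_{VV}^\top\Delta_{VV}^{-1}\Gamma_{VV}$, and column $j$ of this matrix is supported in $\mathcal N_j$. Thus $r_{j,V}$ is within $O(\eta)$ of that column, suitably normalized.

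Use the coordinates $u=\Delta^{1/2}\Gamma^{-\top}x$, in which $x^\top Sx'$ is the Euclidean inner product. The normalized column becomes the unit vector
$$u_j\ \propto\ \Delta_{VV}^{-1/2}\Gamma_{VV}e_j.\tag{3}$$
Its support consists of $j$ and the children of $j$ in $V$. Each nonzero entry has modulus at least $c$. The vector $x''$ corresponds to $u''=u_i-(u_j^\top u_i)u_j$.

*Step 3: the error in the scores.* Scores are needed only for the $N$ nodes in non-singleton tiers. They involve entries of $\widehat M_k$ indexed within a $\mathcal G$-ball of radius $2K$ around such a node. The nodes $j_a$ have bounded indices, so $\widehat\gamma$ involves boundedly many further entries. All these entries belong to a deterministic set of at most $CN$ tuples.

Apply Lemma 3(b) to this set with $\omega=\log(CN/\varsigma)$. By taking $C_0$ large, we make the error in each entry smaller than any prescribed constant, with probability at least $1-\varsigma/2$.

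For $k\ge4$, the vectors (3) of the nodes $j_a$ have disjoint supports. Lemma 2 therefore shows that $\widehat\gamma$ estimates $\gamma_k/\gamma_2^{k/2}$. Up to an arbitrarily small constant error, the quantities in Step 5 are then the absolute values of
$$\gamma_2\sum_s\theta_s\,u_j(s)u''(s)\quad(k=2),\qquad \sum_s\kappa_s\Delta_s^{-k/2}\,u_j(s)^{k-2}u_i(s)u''(s)\quad(k\ge4).\tag{4}$$
Here $\theta_s=\alpha_s^2/\Delta_s$, and $|\kappa_s|\ge c$ by Lemma 2. The approximation holds simultaneously for all ancestral $V$.

*Step 4: sinks are separated from other nodes.* If $j$ is a sink of $V$, then $u_j=e_j$ and $u''(j)=0$. Both expressions in (4) vanish.

Now let $j$ belong to the last remaining tier and have a child in $V$. All such children lie in the tier of $j$.

For $k\ge4$, let $i$ be the last of these children in a topological order. The supports of $u_j$ and $u_i$ meet only at $i$. Hence (4) equals
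$$\kappa_i\Delta_i^{-k/2}\,u_j(i)^{k-2}\,u_i(i)^2\,\{1-u_j(i)^2\}.$$
Its modulus is at least $c$, since $1-u_j(i)^2\ge u_j(j)^2$.

For $k=2$, put $\bar\theta=\sum_s\theta_su_j(s)^2$ and $v(s)=(\theta_s-\bar\theta)u_j(s)$. Then (4) equals $\gamma_2v^\top u_i$. By (A4), $\theta_j$ differs from the value at a child by at least $c$, so $\|v\|\ge c$. The matrix $(u_i(s))$, with $i$ and $s$ ranging over the support of $u_j$, is triangular in a topological order. It has bounded size and entries, and its diagonal is at least $c$. Therefore $\max_i|v^\top u_i|\ge c$.

*Step 5: conclusion.* The last remaining tier always contains a sink. By Steps 3 and 4, the algorithm selects one, and so $V$ stays ancestral. For a sink $j$ and $i\ne j$,
$$-(r_{j,V})_i/(r_{j,V})_j=A_{ji}+O(\eta).$$
Standardization changes these ratios by factors in $[c,C]$. Provided $\vartheta$ was chosen small enough, thresholding returns exactly the parents.

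Forming $F_a$ and $\widehat S$ takes $O(np^2)$ operations. Tabulating the $O(p)$ required entries of $\widehat M_k$ and running the elimination take $O(p^2)$.

If $N=0$ and $k=2$, no score is needed. It is enough that $\eta$ be a small constant, which Lemma 3(a) gives for $n=\lceil C_0\log p\rceil$. ∎

**Remark 1.** The proof allows complete subgraphs and exact cancellation between paths. For $k\ge4$, it uses $\Sigma_\epsilon$ only through its eigenvalue bounds. The matrix $B$ is never estimated, and a single equation may have many more nonzero lag coefficients than there are observations.

## 4 A Matching Lower Bound

For $k\ge4$, let $\mu$ be any centered sub-Gaussian law of variance one whose first nonzero cumulant beyond the variance has order $k$. For $k=2$, let $\mu=\mathcal N(0,1)$.

**Theorem 2.** *There are $K_0$, $c_0$ and $p_0$, depending only on $d$, $k$ and $\mu$, with the following property. Let $K\ge K_0$ and $p\ge p_0$, take any partial ordering with $N\ge2$, and let $n\le c_0n_*$. Then every estimator returns a wrong graph with probability at least $1/4$ under some model in $\mathcal M_k$. This holds even when $\Sigma_\epsilon$ is diagonal, $\beta_l\equiv1$, and the $\xi_{il}$ are known to have law $\mu$.*

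We compare models that differ by the reversal of one edge. The feedback from its two endpoints into their own regressors turns out to be negligible. What remains is a regression in which the law of the coefficients is hard to distinguish from a Gaussian. Lemma 4 in Appendix B quantifies this.

**Proof.** We may take $n=\lfloor c_0n_*\rfloor$.

*Step 1: the models.* Choose $J\ge N/3$ disjoint pairs of variables, each pair within a tier. In model $0$, each pair carries one edge of weight $2^{-1/2}$, and there are no other edges. Model $j$ reverses the edge of pair $j$. In each model, put $\Delta_i=1/2$ if $i$ has a parent and $\Delta_i=1$ otherwise. For a small constant $\tau>0$, set
$$\sigma_i^2=\Delta_i-\tau^2,\quad \alpha_i=\tau\quad(k=2),\qquad\qquad \sigma_i^2=\Delta_i,\quad \alpha_i=\tau\sigma_i\quad(k\ge4).$$

With probability $1-e^{-cp}$ we have $\|B\|\le C\tau$. For small $\tau$ and large $K$, this implies $\mathcal E$, and all the models belong to $\mathcal M_k$. On any pair $I$, in either orientation,
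$$\Gamma_{II}^{-1}\Delta_{II}\Gamma_{II}^{-\top}=S_0:=\begin{pmatrix}1&2^{-1/2}\\2^{-1/2}&1\end{pmatrix}.$$
For $k=2$, the matrix $\Sigma_u+\Sigma_\alpha$ has unit diagonal, so $g=1$ in Lemma 1.

*Step 2: removing the feedback.* Fix $j\ge1$, and let $I$ be its pair. Let $\mathcal O$ collect the rows of $B$ and the shocks outside $I$. Let $L_t^*$ be the lag vector of the stationary process in which $X_{t,I}$ is held at zero. It is a function of $\mathcal O$. When $\|B\|\le C\tau$,
$$L_t=L_t^*+\sum_{h\ge1}H_hX_{t-h,I},\qquad \|H_h\|\le Ce^{-ch}.\tag{5}$$
The $H_h$ depend only on the outside rows, in the same way under models $0$ and $j$.

Let $\mathcal E^*$ be the event that the outside rows form a matrix of norm at most $C\tau$ and, if $k=2$, that
$$\Big|m^{-1}\mathbb E\big[L_t^{*\top}L_{t-h}^*\mid B\big]-\mathbb I(h=0)\Big|\le C\min\big\{\sqrt{\log p/p},\,e^{-ch}\big\}\quad\text{for all }h\ge0.\tag{6}$$
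By (5), $\mathbb E[\|L_t-L_t^*\|^2\mid B]\le C$. Lemma 1(a) thus gives $\mathbb P(\mathcal E^*)=1-O(p^{-2})$.

We modify both models in three ways.

- Hold $X_{t,I}$ at zero for $t\le-n$. With common shocks, this changes $L_{1-d}$ by at most $C\sqrt p\,e^{-cn}$ in $L^2$. Given $L_{1-d}$, the vector $L_1$ is Gaussian with covariance at least $c\mathrm I$. By the Markov property, the law of the data changes by $o(1/p)$ in total variation.
- Condition on $\mathcal E^*$ instead of $\mathcal E$. This costs $O(p^{-2})$, and makes the two rows $B_I$ independent of $\mathcal O$.
- Replace $L_t$ by $L_t^*$ in the two equations of $I$. By the chain rule, the Kullback–Leibler divergence of the new law from the preceding one is at most
$$C\sum_{-n<t\le n}\mathbb E\Big\|\sum_{h\ge1}B_IH_hX_{t-h,I}\Big\|^2\le Cn/m.$$
Indeed, under the new law, $\|B_IH_h\|$ has $L^4$ norm at most $Ce^{-ch}/\sqrt m$, and $X_{t,I}$ is bounded in $L^4$.

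Let $\mathbf L$ be the $2n\times m$ matrix with rows $L_t^{*\top}$, $-n<t\le n$. Finally, condition on $\|\mathbf L\|\le C\sqrt m$, an event of probability $1-e^{-cp}$. Call the resulting laws of the data $\bar P_0$ and $\bar P_j$. By Pinsker's inequality, they are within $C\sqrt{n/p}\le p^{-1/(3k)}$ of the original laws in total variation.

*Step 3: the divergence.* Under both laws, the data are the same function of $\mathcal O$ and $\mathbf X_I=(X_{t,I})_{-n<t\le n}$, and $\mathcal O$ has the same distribution. We claim that
$$\mathrm{KL}(\bar P_j\,\|\,\bar P_0)\le Cn^k/m^{k-1}+o(1).\tag{7}$$
It suffices to bound the average divergence between the conditional laws of $\mathbf X_I$ given $\mathcal O$.

For $k=2$, put $\mathbf G=\mathbf L\mathbf L^\top/m$. Both conditional laws are centered Gaussian, with covariance of the form
$$\mathrm I\otimes S_0+(\mathbf G-\mathrm I)\otimes(\Sigma_\alpha)_{II}\ \succeq\ c\mathrm I.$$
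Their divergence is at most $C\|\mathbf G-\mathrm I\|_{\mathrm F}^2$. Each entry of $\mathbf G$ has variance at most $C/m$ given the outside rows. With (6), this gives $\mathbb E\|\mathbf G-\mathrm I\|_{\mathrm F}^2\le Cn^2/m+Cn(\log p)^2/p$, which proves (7).

For $k\ge4$, put $Z=\sqrt2\,\tau\mathbf L/\sqrt m$, with columns $z_l$. As a $2n\times2$ matrix,
$$\mathbf X_I\overset{d}{=}2^{-1/2}\big([Y_1,Y_2]\,O^\top+\mathbf N\big)S_0^{1/2},\qquad Y_a=Z\xi_a+e_a.$$
Here $\xi_a\sim\mu^{\otimes m}$, the arrays $e_a$ and $\mathbf N$ are standard Gaussian, and all are independent. Only the orthogonal $2\times2$ matrix $O$ depends on the model.

If the $\xi_a$ were Gaussian, the law of $[Y_1,Y_2]O^\top$ would not depend on $O$. For small $\tau$, Lemma 4 and the triangle inequality therefore bound the squared Wasserstein distance $\mathcal W_2^2$ between its two actual laws by $C\sum_{l,l'}|z_l^\top z_{l'}|^k$. After $\mathbf N$ is added, the divergence is at most $\mathcal W_2^2/2$. This follows by applying joint convexity of the divergence to an optimal coupling.

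Let $R^*$ be the covariance of $L_t^*$ given the outside rows. The Gaussian quadratic form $z_l^\top z_{l'}$ has $L^k$ norm at most $C(n/m)(|R^*_{ll'}|+n^{-1/2})$. Since $\|R^*\|\le C$,
$$\mathbb E\sum_{l,l'}|z_l^\top z_{l'}|^k\le C\,\frac{n^k}{m^{k-1}}+C\,\frac{n^{k/2}}{m^{k-2}}.$$
The last term is $O(m^{(3-k)/2}\sqrt{\log p})=o(1)$. This proves (7).

*Step 4: conclusion.* Suppose that an estimator is correct with probability at least $3/4$ in all $J+1$ models. For some $j\ge1$, the event $\mathcal D$ that it reports graph $j$ has probability at most $1/(4J)$ in model $0$. Since $N\le p$, Step 2 gives
$$\bar P_j(\mathcal D)\ge2/3,\qquad \bar P_0(\mathcal D)\le\min\{1/3,\ 2N^{-1/(3k)}\}.$$
The data processing inequality yields $\mathrm{KL}(\bar P_j\|\bar P_0)\ge c\log N$. By (7), the same divergence is at most $Cc_0^k\log N+o(1)$. This is a contradiction for small $c_0$. ∎

**Remark 2.** The two theorems determine the value of a partial ordering in these classes. Any ordering that leaves $p^c$ variables tied changes the minimax sample size by at most a constant factor. A single tied pair still costs $p^{1-1/k}$ observations. With uncorrelated shocks, ordering that last pair lowers the requirement to $O(\log p)$.

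## 5 Conclusion

Independent lag coefficients can identify the contemporaneous graph of a large SVAR without any of the usual assumptions on the shocks. For symmetric coefficients with nonzero excess kurtosis and no prior ordering, the minimax sample size has order $p^{3/4}(\log p)^{1/4}$. It is attained in polynomial time and in arbitrary units.

The guarantees are asymptotic in $p$. Their constants are large in $K$, and we have not tried to optimize them. The lag coefficients are centered, so systems with an own-lag coefficient of order one are not covered. That extension and the case of growing degrees remain open. The results concern Algorithm 1 and make no claim about the consistency of penalized least squares.

## Appendix A. Moments of the Lagged Covariances

We use three standard inequalities. In each, $s\ge2$ is fixed.

- *Hanson–Wright* (Rudelson and Vershynin, 2013). If $\xi$ has independent, centered, uniformly sub-Gaussian entries, then $|\xi^\top M\xi-\mathbb E\xi^\top M\xi|\le C(\|M\|_{\mathrm F}\sqrt\omega+\|M\|\omega)$ with probability at least $1-2e^{-\omega}$.
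- *Moment Efron–Stein* (Boucheron et al., 2005). Let $Y$ be a function of independent variables, and let $Y^{(v)}$ be its value after variable $v$ is resampled. Then $\|Y-\mathbb EY\|_{L^s}\le C_s\|\{\sum_v(Y-Y^{(v)})^2\}^{1/2}\|_{L^s}$.
- *Gaussian Poincaré* (Pisier, 1986). For a polynomial $Y$ of a standard Gaussian vector, $\|Y-\mathbb EY\|_{L^s}\le C_s\big\|\,\|\nabla Y\|\,\big\|_{L^s}$.

Write $\mathbb E_B$ for expectation given $B$, and $b_i^\top$ for row $i$ of $B$. Set
$$R_h=\mathbb E_BL_tL_{t-h}^\top,\qquad R=R_0,\qquad \Lambda=\operatorname{diag}(\beta_l^2),\qquad \delta=\sqrt{\log p/p}.$$
For a $p\times p$ matrix $M$, put $\langle M\rangle=m^{-1}\operatorname{tr}\{\Lambda(\mathrm I_d\otimes M)\}$.

In Lemmas 1 and 2 we work with the unconditioned law of $B$, and bound the probability that $\mathcal E$ holds while a claim fails. Conditioning on $\mathcal E$ multiplies this bound by at most $K$. "With high probability" means that the bound is $O(p^{-a})$, where $a$ can be made arbitrarily large by adjusting constants. Unions over polynomially many events are therefore allowed.

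**Lemma 1.** *For large $p$, the number $g=\langle\Sigma_u\rangle/(1-\langle\Sigma_\alpha\rangle)$ lies in $[c,C]$. Put $\Sigma^\circ=\Sigma_u+g\Sigma_\alpha$. For each set $I$ of at most $k$ rows, there is a matrix $R^I$ with $\|R^I\|\le C$ that depends only on the other rows of $B$. With high probability:*

*(a) $\|\mathbb E_BX_tX_{t-h}^\top-\mathbb I(h=0)\Sigma^\circ\|_{\max}\le C\delta$ for all $h\ge0$;*

*(b) $\|R-R^I\|_{\mathrm F}\le C$ and $\|(R-R^I)b_i\|\le C\delta$ for all such $I$ and all $i\in I$.*

**Proof.** *Deleting rows preserves stability.* Let $D(z)=(z\mathrm I_p,\dots,z^d\mathrm I_p)^\top$ and $\Xi(z)=D(z)\{\Gamma-BD(z)\}^{-1}$, so that $L_t=\sum_{h\ge1}\Xi_h\epsilon_{t-h}$. For a formal power series $M$, write $|M|_T=\sum_{h\le T}\|M_h\|$ and $|M|=|M|_\infty$. These quantities are submultiplicative. On $\mathcal E$, both $|\Xi|$ and $\|B\|$ are bounded.

Define $\Xi^0$ by setting the rows $B_I$ to zero, and let $\Pi$ have columns $e_i$, $i\in I$. The resolvent identity gives
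$$\Xi-\Xi^0=\Xi\,\Pi B_I\,\Xi^0=\Xi^0\,\Pi B_I\,\Xi.\tag{8}$$
The series $\Xi^0$ is independent of $B_I$. By the triangle inequality for the sub-Gaussian norm, for each fixed $T$, with high probability,
$$|B_I\Xi^0\Pi|_T\le C\delta\,|\Xi^0\Pi|_T.\tag{9}$$
On $\mathcal E$, the first identity in (8) then gives $|\Xi^0\Pi|_T\le C+C\delta|\Xi^0\Pi|_T$, and so $|\Xi^0\Pi|_T\le2C$.

The events $\mathcal E\cap\{|\Xi^0\Pi|_T>2C\}$ increase with $T$, and the bound on their probability does not depend on $T$. It therefore holds for $T=\infty$. The second identity in (8) now gives $|\Xi^0|\le C$.

This last event depends only on the rows outside $I$. On it, let $L^0$ be the stationary process with filter $\Xi^0$, let $R_h^0$ be its autocovariances, and put $R^I=R_0^0$. Off it, put $R^I=0$. Inequality (9) also applies with $T=\infty$ on this event.

*Covariances of the structural equations.* Put $w_t=B_IL_t$. By (8),
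$$L_t=L_t^0+\sum_{h\ge1}\Xi_h^0\Pi w_{t-h}.\tag{10}$$
Together with (9), this gives
$$\mathbb E_B\|L_t-L_t^0\|^2\le C,\qquad \mathbb E_B\|w_t-B_IL_t^0\|^2\le C\delta^2.\tag{11}$$
Any random vectors $U,U'$ satisfy
$$\|\mathbb E\,UU'^\top\|_{\mathrm F}^2\le\|\mathbb E\,UU^\top\|\;\mathbb E\|U'\|^2.\tag{12}$$
Hence $\|R_h-R_h^0\|_{\mathrm F}\le C$, which includes the first claim of (b).

Let $g_h=m^{-1}\operatorname{tr}(\Lambda R_h)=\langle\mathbb E_BX_tX_{t-h}^\top\rangle$. For $i,j\in I$ and $0\le h\le p$, (11), Hanson–Wright and the sub-Gaussian tail bound give, with high probability,
$$\begin{aligned}
\mathbb E_B\,w_{t,i}w_{t-h,j}&=b_i^\top R_h^0b_j+O(\delta)=\mathbb I(i=j)\,\alpha_i^2g_h+O(\delta),\\
\mathbb E_B\,w_{t,i}\epsilon_{t-h,j}&=b_i^\top\Xi_h^0\Sigma_\epsilon e_j+O(\delta)=O(\delta).
\end{aligned}\tag{13}$$
For $h>p$, all these covariances are exponentially small on $\mathcal E$.

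*Solving for $g_h$.* Recall that $\Gamma X_t=BL_t+\epsilon_t$, and that the rows of $\Gamma^{-1}$ are bounded in $\ell_1$. Applying (13) to all pairs $i,j$ gives, entrywise,
$$\mathbb E_BX_tX_{t-h}^\top=\mathbb I(h=0)\Sigma_u+g_h\Sigma_\alpha+O(\delta).$$
Applying $\langle\cdot\rangle$ yields
$$(1-\langle\Sigma_\alpha\rangle)\,g_h=\mathbb I(h=0)\langle\Sigma_u\rangle+O(\delta).$$
This holds on an event of positive probability, on which $0\le g_0\le C$. Since $\langle\Sigma_u\rangle\ge c$, we obtain $1-\langle\Sigma_\alpha\rangle\ge c$. Thus $g_h=\mathbb I(h=0)g+O(\delta)$, which proves (a).

Finally, $Rb_i=\mathbb E_BL_tw_{t,i}$. Substitute (10). By (11) and (12), the first term is $R^Ib_i$ up to an error of norm $O(\delta)$. The sum has norm $O(\delta)$ by (13), because $g_h=O(\delta)$ for $h\ge1$. This completes (b). ∎

Let $P=\mathrm I_d\otimes\operatorname{diag}(\Sigma_{jj}^\circ)^{-1/2}$ and $F=\sqrt m\,P\,\mathbb E_BL_tX_t^\top$. Lemma 1(a) gives
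$$\|F\|_{\max}\le C\sqrt{\log p}.\tag{14}$$
Define $M_q$ by (2), with every $F_a$ replaced by $F$.

**Lemma 2.** *With high probability, there are numbers $\gamma_q\in[c,C]$ and, if $k\ge4$, numbers $\kappa_i$ with $|\kappa_i|\in[c,C]$, such that for $q\in\{2,k\}$,*
$$M_q(x_1,\dots,x_q)=\gamma_q\mathrm W_q[\Sigma_\alpha](x_1,\dots,x_q)+\mathbb I(q\ge4)\sum_i\kappa_i\prod_{a=1}^q(\Gamma^{-\top}x_a)_i+o(1),$$
*uniformly over vectors $x_a$ of bounded $\ell_1$ norm.*

**Proof.** Since $\|\Gamma^{-\top}x\|_1\le K\|x\|_1$, multilinearity reduces the claim to $x_a=\Gamma^\top e_{i_a}$. For these vectors, $Fx_a=\sqrt m\,PRb_{i_a}$. Let $I=\{i_1,\dots,i_q\}$ and $G=PR^I$, and put
$$f_{il}=\alpha_i\sum_rG_{lr}\beta_r\xi_{ir},\qquad Y=\frac1m\sum_l\prod_{a=1}^qf_{i_al}.$$
By Lemma 1(b), $\|Fx_a-f_{i_a}\|\le C\sqrt{\log p}$. With (14), this gives $|M_q-Y|\le C(\log p)^{q/2}/\sqrt m$.

Condition on the rows outside $I$. Then $G$ is fixed, $\|G\|\le C$, and all moments of the $f_{il}$ are bounded.

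*Concentration.* Replacing $\xi_{ir}$ by an independent copy $\xi_{ir}'$ changes $f_{il}$ by $\alpha_i\beta_rG_{lr}(\xi_{ir}'-\xi_{ir})$. The linear part of the resulting change in $Y$ is
$$m^{-1}\alpha_i\beta_r(\xi_{ir}'-\xi_{ir})(G^\top\psi_i)_r,\qquad \psi_{il}=\sum_{a:\,i_a=i}\ \prod_{b\ne a}f_{i_bl}.$$
The squares of these terms sum to at most $Cm^{-2}\max_{i,r}(\xi_{ir}'-\xi_{ir})^2\sum_{i\in I}\|\psi_i\|^2$. This is $O(\log m/m)$ in every $L^s$.

Each higher-order term contains $G_{lr}^2$. The remainder of a single change is therefore $O(1/m)$ in every $L^s$, and the squares of the remainders sum to $O(1/m)$. The moment Efron–Stein inequality gives $\|Y-\mathbb EY\|_{L^s}\le C_s\sqrt{\log m/m}$. Hence $|Y-\mathbb EY|\le m^{-1/4}$ with high probability.

*Expectation.* Different rows are independent. By (A4), only blocks of size $2$ or $k$ contribute to the moment–cumulant expansion. Thus $\mathbb EY$ has the asserted form, with
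$$\gamma_q=\frac1m\sum_l\Big(\sum_r\beta_r^2G_{lr}^2\Big)^{q/2},\qquad \kappa_i=\frac{\alpha_i^k}{m}\sum_{l,r}(\beta_rG_{lr})^k\operatorname{cum}_k(\xi_{ir}).$$
Replace $G$ by $PR$ in these two formulas. Since $\|R-R^I\|_{\mathrm F}\le C$, they change by $O(m^{-1/2})$, and they no longer depend on $I$. The matrix $PR$ has bounded norm and diagonal entries at least $c$. The required bounds follow, because $k$ is even and the cumulants in a row have one sign. ∎

**Lemma 3.** *Fix $B\in\mathcal E$ satisfying Lemma 1(a). Express $X_t$ in the units of (1), and standardize $L_t$ in (2) as in Algorithm 1.*

*(a) If $C\log p\le n\le p$, then with probability $1-o(1)$,*
$$\Big\|n_0^{-1}\sum_{t\in T_0}X_tX_t^\top-\Sigma^\circ\Big\|_{\max}\le C\sqrt{\log p/n}.$$

*(b) Let $\sqrt p\le n\le p/\log p$, $1\le\omega\le n$ and $q\in\{2,k\}$, and let $\mathcal T$ be a fixed set of $q$-tuples of indices. With probability at least $1-C|\mathcal T|e^{-\omega}-o(1)$, every tuple in $\mathcal T$ satisfies*
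$$\big|(\widehat M_q-M_q)(e_{i_1},\dots,e_{i_q})\big|\le C\sqrt{\omega\,m^{q-1}/n^q}+o(1).$$

**Proof.** For a unit vector $v$, any segment of $v^\top X_t$ or $v^\top L_t$ is the image of a standard Gaussian vector under a map of norm at most $C$. An empirical covariance of two such segments is a quadratic form with operator norm $O(1/n)$ and Frobenius norm $O(n^{-1/2})$. Hanson–Wright and Lemma 1(a) prove (a).

For (b), truncate the moving average representation to $n_0-d$ terms in the observations that enter $F_1,\dots,F_k$. By (A3), the resulting errors are smaller than any power of $p$, with probability $1-o(1)$. The data of the different intervals are now independent.

Condition on the data of $T_0$ and on the event in (a). The standardization matrix $\widehat P$ is then fixed, and differs from $P$ by $O(\sqrt{\log p/n})$. By (14), using $\widehat P$ in the definition of $M_q$ changes its entries by $o(1)$.

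Fix a tuple and put $\lambda=m/n\ge\log p$. Write $F_ae_{i_a}=f_a+\zeta_a$, where $f_a$ is the mean. The coordinates of $f_a$ and $\zeta_a$ are $O(\sqrt\lambda)$ in every $L^s$. For a fixed vector $v$, Hanson–Wright gives
$$|v^\top\zeta_a|\le C\|v\|\sqrt{\lambda\omega}\quad\text{with probability at least }1-2e^{-\omega}.\tag{15}$$
By telescoping, the error is a sum over $a\le q$ of terms $m^{-1}v^\top\zeta_a$, where
$$v_l=\prod_{b<a}f_{bl}\prod_{b>a}(f_{bl}+\zeta_{bl}).$$
This vector is independent of $\zeta_a$. It remains to show that $\|v\|^2\le Cm\lambda^{q-1}$ with high probability, since (15) then gives the bound $C\sqrt{\omega\lambda^q/m}$.

The moment bounds give $\mathbb E\|v\|^2\le Cm\lambda^{q-1}$. To control the fluctuations, consider the matrix with rows $(X_t^\top,L_t^\top)$, $t\in T_b$. Its bilinear forms in unit vectors are Gaussian with bounded variance. By a net argument, its norm is $O(\sqrt m)$ in every $L^s$. The Jacobian of $\zeta_b$ with respect to the standardized shocks therefore has norm $O(\sqrt m\cdot\sqrt m/n)=O(\lambda)$.

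The gradient of $\|v\|^2$ with respect to $\zeta_b$ has norm $O(\sqrt m\,\lambda^{q-3/2})$ in every $L^s$. The chain rule and the Gaussian Poincaré inequality give
$$\big\|\,\|v\|^2-\mathbb E\|v\|^2\big\|_{L^s}\le C_s\sqrt m\,\lambda^{q-1/2}=C_s\,n^{-1/2}\,m\lambda^{q-1}.$$
Markov's inequality with a large $s$ completes the proof. ∎

## Appendix B. A Gaussian Approximation

The next argument follows the method of Stein kernels (Ledoux et al., 2015) and its higher-order form (Fathi, 2021). We give a direct proof that allows $\mu$ to have atoms.

**Lemma 4.** *Let $k\ge4$, and let $\mu$ be centered and sub-Gaussian, with variance one and vanishing cumulants of orders $3,\dots,k-1$. There are $c,C>0$, depending only on $\mu$ and $k$, with the following property. Let $Z$ have columns $z_1,\dots,z_m$ and $\|Z\|\le c$. Let $Y=Z\xi+e$, where $\xi\sim\mu^{\otimes m}$ and $e$ is an independent standard Gaussian vector. Then*
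$$\mathcal W_2^2\big(Y,\ \mathcal N(0,\mathrm I+ZZ^\top)\big)\le C\sum_{l,l'}|z_l^\top z_{l'}|^k.$$

**Proof.** First let $\xi\sim\mu$ be scalar. The functional $\psi\mapsto\mathbb E[\xi\psi(\xi)-\psi'(\xi)]$ vanishes on polynomials of degree at most $k-2$. By Taylor's formula, it equals
$$\mathbb E\int_0^1\Big\{\frac{\xi^k(1-u)^{k-2}}{(k-2)!}-\frac{\xi^{k-2}(1-u)^{k-3}}{(k-3)!}\Big\}\psi^{(k-1)}(u\xi)\,du=:\int\psi^{(k-1)}\,d\nu.$$
Choose $s\ge1$ with $\mathbb Ee^{\xi^2/s^2}<\infty$. The signed measure $\nu$ then satisfies $\int e^{x^2/(2s^2)}\,d|\nu|(x)<\infty$.

Let $\varphi$ be the $\mathcal N(0,s^2)$ density. Let $\widetilde\xi$ be $\xi$ plus independent $\mathcal N(0,s^2)$ noise, and let $\varrho$ be its density. Jensen's inequality gives $\varrho\ge e^{-1/(2s^2)}\varphi$, and hence
$$\int\frac{\varphi(y-x)^2}{\varrho(y)}\,dy\le Ce^{x^2/s^2}.$$
By Minkowski's inequality, the function $\chi(y)=\varrho(y)^{-1}\int\varphi(y-x)\,d\nu(x)$ satisfies $\mathbb E\chi(\widetilde\xi)^2\le C$. For a bounded smooth $f$ with bounded derivatives, taking $\psi=f*\varphi$ gives
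$$\mathbb E\big[\xi f(\widetilde\xi)-f'(\widetilde\xi)\big]=\mathbb E\big[\chi(\widetilde\xi)f^{(k-1)}(\widetilde\xi)\big].\tag{16}$$

Now return to vectors, and assume $\|Z\|\le1/(2s)$. Write $e=sZe_0+e_1/\sqrt2+e_2$ with independent centered Gaussian terms, where $e_0$ and $e_1$ are standard. Put $\widetilde\xi=\xi+se_0$ and $\Omega=\mathrm I+ZZ^\top$.

Let $U$ be a smooth, compactly supported vector field. Apply Gaussian integration by parts in $e$, and then (16) in each coordinate:
$$\mathbb E\big[Y^\top U(Y)-\operatorname{tr}\{\Omega\nabla U(Y)\}\big]=\sum_l\mathbb E\big[\chi(\widetilde\xi_l)\,\partial_{z_l}^{k-1}(z_l^\top U)(Y)\big].$$
Integrating by parts $k-1$ times in $e_1$ turns the right side into $\mathbb E[\zeta^\top U(Y)]$, where
$$\zeta=\sum_l\chi(\widetilde\xi_l)\,h_l\,z_l,\qquad h_l=(\sqrt2\|z_l\|)^{k-1}\,\mathrm{He}_{k-1}\big(z_l^\top e_1/\|z_l\|\big).$$
Here $\mathrm{He}_{k-1}$ is the Hermite polynomial, and zero columns are omitted. The $h_l$ are independent of $\widetilde\xi$, and $\mathbb Eh_lh_{l'}=(k-1)!\,(2z_l^\top z_{l'})^{k-1}$. Therefore
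$$\mathbb E\|\zeta\|^2\le C\sum_{l,l'}|z_l^\top z_{l'}|^k.$$

Let $\ell$ be the log density of $Y$ relative to $\mathcal N(0,\Omega)$. The identity just proved says that $\Omega\nabla\ell(Y)=\mathbb E[\zeta\mid Y]$. The Gaussian transport and logarithmic Sobolev inequalities (Talagrand, 1996; Gross, 1975) give
$$\mathcal W_2^2\le2\|\Omega\|\,\mathbb E\ell(Y)\le\|\Omega\|^2\,\mathbb E\|\nabla\ell(Y)\|^2.$$
Since $\mathrm I\preceq\Omega\preceq2\mathrm I$, the right side is at most $4\,\mathbb E\|\zeta\|^2$. ∎
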